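# Realizing Worst-case Subpopulation Performance Across Attribute Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The worst-case subpopulation performance of a model depends on which attributes define the subpopulations, and it can only deteriorate when attributes are added. We ask how far this monotonicity is from being the only relation among the performance curves of different attribute sets. We show that every monotone table of curves is matched by an actual population up to a factor of 2 in excess loss, for any number of attributes and all subpopulation sizes at once. The construction is optimal among those that preserve the range of the conditional risk. It also gives an approximate Kellerer theorem over arbitrary partial orders, where the exact theorem is false. Certificates of robustness behave differently. We characterize all attainable distortions of the subpopulation size, and find that the best factor for certificates above $\underline\alpha$ is exactly $1+\log(1/\underline\alpha)$. For ensembles of two models, no constant factor exists even for the excess loss.

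## 1 Introduction

An audit of a prediction model rarely settles on a single definition of a subpopulation. The analyst looks at age, then at sex, then at both, and reads the results side by side. To interpret such a table, one needs to know what its entries imply about each other.

We work in the framework of Li, Mittal, Namkoong, and Xia [11]. Let $\ell\in[0,1]$ be the loss of a fixed model and let $Z_1,\dots,Z_d$ be attributes. For $S\subseteq[d]$, the conditional risk is $\mu_S=\mathbb E[\ell\mid Z_S]$. The worst average loss over subpopulations of size at least $\alpha$ defined by $Z_S$ is
$$
W_\alpha(\mu_S)=\sup\{\mathbb E[L\mu_S]:0\le L\le 1/\alpha,\ \mathbb EL=1\}.
$$
Given an acceptable loss $\bar\ell\ge\mathbb E\ell$, the *certificate of robustness* is
$$
\alpha^\star(\mu_S)=\inf\{\alpha\in(0,1]:W_\alpha(\mu_S)\le\bar\ell\}.
$$
In their census and satellite studies, Li et al. compute $W_\alpha$ for many sets $S$ and observe that it grows as attributes are combined. Jensen's inequality makes this growth necessary. We ask whether anything else is necessary: *how closely can an arbitrary monotone table be matched by an actual population?*

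The answer depends on whether error is measured in losses or in subpopulation sizes. In Section 3, we match the excess loss $W_\alpha-W_1$ within a factor of 2 for all $S$ and $\alpha$, however large $d$ is. The factor improves to $e/(e-1)$ as $\alpha\to0$. Both constants are sharp when the range of each conditional risk is preserved.

In Section 4, we show that no constant factor is possible for certificates, and give a necessary and sufficient condition on the distortion of sizes. In Section 5, we show that the factor of 2 is special to a single model.

**Related work.** A table of curves is a family of laws that increases in convex order, and a population is a martingale with these marginals. Over a totally ordered index set, such a martingale exists by the theorems of Strassen [17] and Kellerer [10]. Hirsch et al. [8] asked about other index sets, and Juillet [9] gave counterexamples for partial orders. Brooks, Frankel, and Kamenica [5] studied the same obstruction for Blackwell experiments. Allowing general state spaces, they showed that a hierarchy is always realizable exactly when its graph is a forest.

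The papers [5, 9] are the closest to ours, and both concern exact realization. To our knowledge, no multiplicative bound on the size of the failure was known that holds uniformly over partial orders. Gerhold and Gülüm [7] study a different approximation problem, in which a sequence of laws is perturbed to make it monotone. Molina and Loiseau [13] relate marginal and intersectional fairness through measures of independence, whereas we allow arbitrary dependence.

Building martingales from monotone Skorokhod embeddings is an established method [8, 12]. The Azéma–Yor embedding [1] is exact, but it is monotone only for the stronger mean residual life order. We give up exactness to obtain monotonicity for the whole convex order. Like Perkins' rule [14], ours depends on the running maximum and minimum. The integral condition in Section 4 is familiar from multiple testing under dependence [3, 4] and from insuring the running maximum of a martingale [6].

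## 2 Methodology

**Dual reformulation.** We apply $W_\alpha$ and $\alpha^\star$ to both random variables and laws, and write $D_\alpha=W_\alpha-W_1$ for the excess loss. The convex order $X\preceq Y$ means that $\mathbb Ef(X)\le\mathbb Ef(Y)$ for all convex $f$.

**Lemma 1** ([15]; [16, Section 3.A]). *For bounded $X$, the function $\alpha\mapsto\alpha W_\alpha(X)$ is the integral of the nonincreasing quantile function of $X$, and*
$$
\alpha W_\alpha(X)=\min_\eta\{\alpha\eta+\mathbb E(X-\eta)_+\}.
$$
*If $X,Y$ are bounded with equal means, then $X\preceq Y$ if and only if $W_\alpha(X)\le W_\alpha(Y)$ for all $\alpha$.*

The *profile* of a bounded law $\nu$ with mean $m$ is $g(t)=tD_t(\nu)$. Profiles are exactly the concave Lipschitz functions on $[0,1]$ that vanish at both ends. The *range* of $\nu$ is the convex hull of its support.

Let $\pi(t,b)$ be the two-point law with mean $m$ that has mass $t$ at $m+b$. Its profile is the tent with apex $(t,tb)$, so
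$$
\pi(t,b)\preceq\nu\iff b\le D_t(\nu).\tag{1}
$$
A two-point law dominates every law with the same mean that is supported in its range.

**Reports and populations.** A *report* assigns a law $\nu_S$ on $[0,1]$, or equivalently a curve $\alpha\mapsto W_\alpha(\nu_S)$, to each member of a family $\mathcal S$ of nonempty subsets of $[d]$. It is *consistent* if the laws have a common mean $m$ and $\nu_S\preceq\nu_{S'}$ whenever $S\subseteq S'$. A *population* is a joint law of $(\ell,Z_1,\dots,Z_d)$ with $\mathbb E\ell=m$.

A small example, of the kind found in [5, 9], shows that consistency is not enough. Let $m=1/2$ and suppose that
$$
\mu_{1}\in\{\tfrac14,\tfrac34\},\qquad \mu_{12}\in\{\tfrac14,1\},\qquad \mu_{13}\in\{0,\tfrac34\}.
$$
It is consistent to report the uniform law on $\{0,\frac12,1\}$ for $\mu_{123}$, which has $W_{1/2}=5/6$. However, the tower property forces
$$
\{\mu_{12}=1\}\subseteq\{\mu_1=\tfrac34\}\subseteq\{\mu_{13}=\tfrac34\}.
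$$
These events have probabilities $\frac13,\frac12,\frac23$. The first has average loss 1, and the difference of the last two has average loss $\frac34$. Hence every such population has $W_{1/2}(\mu_{123})\ge 11/12$.

**From martingales to attributes.** For our positive results, it is enough to construct nested $\sigma$-fields. The reduction uses standard secret sharing [2] and is proved in Appendix A.

**Lemma 2.** *Let $V\in[0,1]$ be a random variable and let $(\mathcal G_S)_{S\in\mathcal S}$ be $\sigma$-fields that increase with $S$. There is a population with a binary loss in which $\mu_S=\mathbb E[V\mid\mathcal G_S]$ for all $S\in\mathcal S$.*

**From laws to reports.** For our negative results, we start with a finite set $\mathcal N$ of laws with a common mean. We use one attribute for each member of $\mathcal N$, and report $\nu$ for the set $S(\nu)=\{\nu'\in\mathcal N:\nu'\preceq\nu\}$. This consistent report is *generated by* $\mathcal N$. In any population, write $\mathcal F_\nu=\sigma(Z_{S(\nu)})$ and $\mu_\nu=\mathbb E[\ell\mid\mathcal F_\nu]$. Then
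$$
\nu\preceq\nu'\implies\mathcal F_\nu\subseteq\mathcal F_{\nu'}.\tag{2}
$$
Our comparisons are unaffected by increasing affine changes of the loss. We therefore describe examples by bounded laws with mean zero, which can be rescaled to lie in $[0,1]$.

## 3 Guarantees for the excess loss

### 3.1 Dimension-free realization

Let $\nu$ be a nondegenerate law with mean $m$ and profile $g$. For $t\in(0,1)$, set
$$
b(t)=\frac{g(t)}{t},\qquad a(t)=\frac{g(t)}{1-t}.
$$
Thus $m+b(t)$ is the average loss of the worst $t$-fraction, and $m-a(t)$ is the average loss of everyone else. By concavity, $b$ is nonincreasing, $a$ is nondecreasing, and $-a\le g'\le b$.

Let $T$ be uniform on $(0,1)$. We define $\nu^\sharp$ as the law of $m+Y$, where
$$
Y\in\{-a(T),\,b(T)\},\qquad \mathbb E[Y\mid T]=g'(T).\tag{3}
$$
In words, the risk at rank $T$ is replaced by the average risk above it or the average risk below it, with probabilities that preserve its mean. For a point mass, set $\nu^\sharp=\nu$.

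Applying this operation to each entry separately removes every incompatibility between the entries.

**Theorem 1.** *Every consistent report has a population with a binary loss in which $\mu_S$ has law $\nu_S^\sharp$ for all $S\in\mathcal S$. For every bounded law $\nu$, the law $\nu^\sharp$ is supported in the range of $\nu$, and for all $\alpha\in(0,1)$,*
$$
D_\alpha(\nu)\le D_\alpha(\nu^\sharp)\le\min\Big\{2,\ \frac{e}{(e-1)(1-\alpha)}\Big\}\,D_\alpha(\nu).
$$

The proof, in Appendix B, runs one Brownian motion until it has left every interval $(-a(t),b(t))$. A larger profile gives larger intervals, so the stopping times are automatically nested.

The factor of 2 survives averages and suprema over $\alpha$. The same population therefore matches the excess loss of every generalized worst-case subpopulation performance $W_\Lambda=\sup_{\lambda\in\Lambda}\int W_\alpha\,d\lambda(\alpha)$ of [11]. If the report is meant as an upper bound, shrinking the loss halfway towards $m$ gives
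$$
\tfrac12D_\alpha(\nu_S)\le D_\alpha(\mu_S)\le D_\alpha(\nu_S)\qquad\text{for all }S,\alpha.\tag{4}
$$

The construction also applies to infinite index sets and unbounded laws.

**Corollary 1.** *Let $(X_p)$ be centered integrable random variables, indexed by any partially ordered set and increasing in convex order. There is a martingale $(M_p)$ on the same index set with $X_p\preceq M_p\preceq2X_p$ for every $p$.*

### 3.2 Optimality

We say that a population *covers* a report if, for every $S$, the variable $\mu_S$ takes values in the range of $\nu_S$ and $W_\alpha(\mu_S)\ge W_\alpha(\nu_S)$ for all $\alpha$. The population in Theorem 1 covers its report. Among covering populations, $\nu^\sharp$ is the best possible guarantee for each individual curve.

**Theorem 2.** *Fix a law $\nu$ on $[0,1]$, a size $\alpha\in(0,1)$, and $\varepsilon>0$. There is a consistent report with an entry $\nu_S=\nu$, all of whose other entries are two-point laws, such that every covering population satisfies*
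$$
W_\alpha(\mu_S)\ge W_\alpha(\nu^\sharp)-\varepsilon.
$$
*Moreover, the supremum of $D_\alpha(\nu^\sharp)/D_\alpha(\nu)$ over nondegenerate $\nu$ equals $2$ at $\alpha=1/2$ and tends to $e/(e-1)$ as $\alpha\to0$.*

See Appendix C for the proof.

## 4 Certificate of robustness

A certificate holds the loss level fixed and measures the size of the affected subpopulation. Suppose a report is required to be a valid upper bound. We ask how large a subpopulation can still be made to suffer the loss that it reports at size $\alpha$.

**Theorem 3.** *Let $\beta:(0,1)\to[0,1]$ be nondecreasing and right-continuous. The following are equivalent.*

*(i) Every consistent report has a population such that, for all $S\in\mathcal S$ and $\alpha\in(0,1)$,*
$$
W_\alpha(\mu_S)\le W_\alpha(\nu_S),\qquad\text{and}\qquad W_\alpha(\nu_S)\le W_{\beta(\alpha)}(\mu_S)\ \text{ if }\beta(\alpha)>0.
$$

*(ii)* $\displaystyle\ \beta(1-)+\int_0^1\frac{\beta(\alpha)}{\alpha^2}\,d\alpha\le1.$

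For sufficiency, we draw one subpopulation size at random and realize the report exactly at that size. The substance of the theorem is that no joint distribution of the attributes can do better in general. For example, $\beta(\alpha)=\alpha^2/2$ is attainable, while $\beta(\alpha)=c\alpha$ is not attainable for any $c>0$.

The certificate guarantees of [11] apply above a floor $\underline\alpha$. With such a floor, we obtain the exact constant.

**Corollary 2.** *Fix $\underline\alpha\in(0,1)$ and $C\ge1$. Every consistent report has a population satisfying, for all $S$ and all $\bar\ell\ge m$,*
$$
\alpha^\star(\mu_S)\le\alpha^\star(\nu_S)\le\max\{\underline\alpha,\ C\alpha^\star(\mu_S)\}
$$
*if and only if $C\ge1+\log(1/\underline\alpha)$.*

We prove both results in Appendix D. Theorem 3 also covers the case in which $W_\alpha(\nu_S)\le W_{\alpha/C}(\mu_S)$ is required only at sizes $\alpha_1<\dots<\alpha_k<1$. Taking $\beta$ to be a step function shows that the best factor is then $\sum_j(1-\alpha_{j-1}/\alpha_j)$, where $\alpha_0=0$. In particular, a single size can always be matched exactly, but two sizes cannot.

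## 5 Extension to ensembles

Consider two models with losses $\ell_0$ and $\ell_1$. The ensemble that uses the second model with probability $u$ has loss $\ell_u=(1-u)\ell_0+u\ell_1$. A *consistent joint report* consists of laws $\nu_S$ on $[0,1]^2$ that have a common mean and increase in convex order. Let $\nu_{S,u}$ be the law that it implies for ensemble $u$.

By Strassen's theorem, each chain of attribute sets can still be realized exactly. The analogue of (4), however, fails for every constant.

**Theorem 4.** *For every $c\in(0,1)$, there is a consistent joint report for which no population satisfies*
$$
c\,D_\alpha(\nu_{S,u})\le D_\alpha\big(\mathbb E[\ell_u\mid Z_S]\big)\le D_\alpha(\nu_{S,u})
$$
*for all $S\in\mathcal S$, $u\in[0,1]$, and $\alpha\in(0,1)$.*

The proof is in Appendix E.

## 6 Discussion

For a single model, monotonicity accounts for all relations among worst-case curves, up to a factor of 2 in excess loss. Given the curves of some attribute sets, every monotone completion of the table lies within that factor of an actual population. Stronger conclusions about unexamined intersections require more precise entries or assumptions on the attributes. Tables of certificates, and tables for ensembles, obey further constraints that no constant factor absorbs.

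Our results have limits. The populations we construct use strongly dependent attributes, and independence would impose additional constraints. The reports in our lower bounds use many attributes, so the constants may be smaller for a fixed $d$. Finally, the optimality of the factor 2 is proved only for populations that preserve ranges. We have not determined the best constant without that requirement.

## Appendix A. Proof of Lemma 2

Write $M_S=\mathbb E[V\mid\mathcal G_S]$, and let $\ell$ indicate that an independent uniform variable on $[0,1]$ is at most $V$. For each $S'\in\mathcal S$, use fresh randomness to draw shares $(\zeta_{S',i})_{i\in S'}$ uniformly from $(\mathbb R/2\mathbb Z)^{S'}$, subject to their sum being $M_{S'}$. Let $Z_i=(\zeta_{S',i})_{S'\ni i}$.

Fix $S\in\mathcal S$. If $S'\not\subseteq S$, then $Z_S$ misses a share of $M_{S'}$, and the shares it contains are independent uniform noise. If $S'\subseteq S$, the shares are equivalent to $M_{S'}$ together with such noise. Hence $\sigma(Z_S)$ is generated by $(M_{S'})_{S'\subseteq S}$ and by noise independent of $(\ell,(M_{S'})_{S'\in\mathcal S})$. Since
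$$
\sigma(M_S)\subseteq\sigma(M_{S'}:S'\subseteq S)\subseteq\mathcal G_S,
$$
we obtain $\mathbb E[\ell\mid Z_S]=M_S$. ∎

## Appendix B. Proof of Theorem 1

### B.1 The stopping rule

Let $B$ be a standard Brownian motion and let $H_x$ be its hitting time of $x$. For a nondegenerate bounded law $\nu$, define the stopping times
$$
\tau_{\nu,t}=H_{b(t)}\wedge H_{-a(t)},\qquad \tau_\nu=\sup_{t\in\mathbb Q\cap(0,1)}\tau_{\nu,t}.
$$
For a point mass, set all of these to zero. Both $m+b(t)$ and $m-a(t)$ lie in the range of $\nu$. Thus $\tau_\nu$ is finite, and $m+B$ stays in that range until $\tau_\nu$. Also, $\nu\preceq\nu'$ implies $\tau_{\nu,t}\le\tau_{\nu',t}$ for every $t$, and hence $\tau_\nu\le\tau_{\nu'}$.

We claim that $m+B_{\tau_\nu}$ has law $\nu^\sharp$. The events $E_t=\{H_{b(t)}<H_{-a(t)}\}$ increase with $t$, and
$$
\mathbb P(E_t)=\frac{a(t)}{a(t)+b(t)}=t.
$$
Therefore $T=\inf\{t\in\mathbb Q\cap(0,1):E_t\text{ occurs}\}$ is uniform, and $E_t=\{T\le t\}$ almost surely. For rational $t$, optional stopping gives
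$$
\mathbb E[B_{\tau_\nu};T\le t]=\mathbb E[B_{\tau_{\nu,t}};E_t]=t\,b(t)=g(t).
$$
It follows that $\mathbb E[B_{\tau_\nu}\mid T]=g'(T)$.

For rational $t>T$, we have $\tau_{\nu,t}=H_{b(t)}$, which increases as $t\downarrow T$. For rational $t<T$, we have $\tau_{\nu,t}=H_{-a(t)}$, which increases as $t\uparrow T$. Since $T$ is almost surely irrational, $\tau_\nu$ is one of these two limits. Continuity of $a$, $b$, and $B$ gives $B_{\tau_\nu}\in\{-a(T),b(T)\}$. This verifies (3) and proves the claim.

Now apply Lemma 2 with $V=m+B_{H_{-m}\wedge H_{1-m}}$, taking $\mathcal G_S$ to be the Brownian $\sigma$-field at time $\tau_{\nu_S}$. This gives the required population. Optional stopping also shows that
$$
\nu\preceq\nu'\implies\nu^\sharp\preceq(\nu')^\sharp.\tag{5}
$$

### B.2 Bounds on the excess loss

Assume $m=0$. Since $g'(T)$ has law $\nu$, the lower bound follows from (3) and Jensen's inequality.

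Solving (3) for the conditional probabilities gives
$$
b(t)\,\mathbb P(Y>0\mid T=t)=g(t)+(1-t)g'(t).\tag{6}
$$
Consequently, for $\eta\ge0$,
$$
\mathbb E(Y-\eta)_+=\int_0^1\Big(1-\frac{\eta t}{g(t)}\Big)_+\big(g(t)+(1-t)g'(t)\big)\,dt.\tag{7}
$$

Fix $\alpha$, and let $A+\kappa t$ be a supporting line of $g$ at $\alpha$. Then $A\ge0$ and $A+\kappa\ge0$. For large $M$,
$$
g(t)\le\bar g(t):=\min\{Mt,\ A+\kappa t,\ M(1-t)\}.\tag{8}
$$
On these three pieces, $\bar g+(1-t)\bar g'$ equals $M$, $A+\kappa$, and $0$, respectively. The first piece has length at most $A/(M-\kappa)$. When $\eta\ge\max\{\kappa,0\}$, its contribution to (7) for $\bar g$ is therefore at most $A$. By (5) and Lemma 1, for such $\eta$,
$$
\alpha D_\alpha(\nu^\sharp)\le\alpha\eta+A+\Phi(\eta),\qquad
\Phi(\eta):=(A+\kappa)\int_0^1\Big(1-\frac{\eta t}{A+\kappa t}\Big)_+dt.\tag{9}
$$

**The factor 2.** Reflection about zero commutes with $\sharp$ and replaces a profile $g(t)$ by $g(1-t)$. We may therefore assume $\kappa\ge0$. Take $\eta=2\kappa$. We check that $\Phi(2\kappa)\le A$.

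- If $A=0$, the integrand vanishes.
- If $A>0$ and $\kappa\le A$, the integrand is at most $1-2\kappa t/(A+\kappa)$, so $\Phi\le A$.
- If $\kappa>A>0$, the integrand is at most $(1-\kappa t/A)_+$, so $\Phi\le(A+\kappa)A/(2\kappa)\le A$.

Thus the bound in (9) is at most $2(A+\kappa\alpha)=2g(\alpha)$.

**Small subpopulations.** Now allow either sign of $\kappa$. Let $C=e/(e-1)$ and $\eta=C(A+\kappa)$. If $A=0$ or $A+\kappa=0$, then $\Phi(\eta)=0$. Otherwise, substitute $s=(A+\kappa)t/A$ and use $A+\kappa t\le A(1+s)$ to get
$$
\Phi(\eta)\le A\int_0^{e-1}\Big(1-\frac{Cs}{1+s}\Big)ds=(C-1)A.
$$
Since $g(\alpha)=(1-\alpha)A+\alpha(A+\kappa)$, the bound in (9) is at most
$$
C\big(A+\alpha(A+\kappa)\big)\le \frac{C\,g(\alpha)}{1-\alpha}.\qquad∎
$$

### B.3 Proof of Corollary 1

The function $g_p(t)=tW_t(X_p)$ is concave and continuous, and it vanishes at $0$ and $1$. Let $\tau_p^M$ be the stopping time for the profile $\min\{g_p(t),Mt,M(1-t)\}$. It increases in both $p$ and $M$. Set $\tau_p=\lim_M\tau_p^M$.

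By Theorem 1, all the variables $B_{s\wedge\tau_p^M}$ are dominated by $2X_p$ in convex order, so they are uniformly integrable. Hence $(B_{s\wedge\tau_p})_s$ is a uniformly integrable martingale. It follows that $\tau_p<\infty$ almost surely and that $B_{\tau_p^M}\to B_{\tau_p}$ in $L^1$. Both bounds pass to the limit, and $M_p=B_{\tau_p}$ is a martingale by optional stopping. ∎

## Appendix C. Proof of Theorem 2

### C.1 Two-point entries force the split

Assume that $\nu$ is centered and nondegenerate, as a point mass needs no argument. Let $t_i=i/n$, $a_i=a(t_i)$, and $b_i=b(t_i)$ for $1\le i<n$. Let $\sigma_i$ be the centered law on $\{-a_i,b_i\}$. For $i\le n-2$, let $\sigma_i'$ be the centered law on $\{-a_i,b_{i+1}\}$.

By (1), $\sigma_i\preceq\nu$. Comparing ranges gives $\sigma_i'\preceq\sigma_i$ and $\sigma_i'\preceq\sigma_{i+1}$. Take the report generated by these laws and $\nu$, and take any covering population.

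A law that dominates a two-point law and is supported in its range must equal it. Thus all the two-point entries are realized exactly. Set
$$
E_i=\{\mu_{\sigma_i}=b_i\},\qquad E_i'=\{\mu_{\sigma_i'}=b_{i+1}\}.
$$
Off $E_i'$, the conditional mean of $\mu_{\sigma_i}$ given $\mathcal F_{\sigma_i'}$ equals its minimum $-a_i$. On $E_i'$, the conditional mean of $\mu_{\sigma_{i+1}}$ equals its maximum $b_{i+1}$. Hence, almost surely,
$$
E_i\subseteq E_i'\subseteq E_{i+1}.
$$

The layer $E_{i+1}\setminus E_i$ has probability $1/n$ and average loss $n(g(t_{i+1})-g(t_i))$. It splits into two events:

- $E_i'\setminus E_i$ lies in $\mathcal F_{\sigma_i}$, so its average loss is $-a_i$.
- $E_{i+1}\setminus E_i'$ lies in $\mathcal F_{\sigma_{i+1}}$, so its average loss is $b_{i+1}$.

Let $Y_n$ be the conditional expectation of $\ell$ given all the events $E_i,E_i'$. By (2), $Y_n\preceq\mu_\nu$. The description above shows that the law of $Y_n$ depends only on $\nu$ and $n$.

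As $n\to\infty$, the difference quotients converge to $g'$ almost everywhere. Since $a$ and $b$ are continuous and positive, $Y_n$ converges in law to the variable $Y$ in (3). All these variables lie in the range of $\nu$, so $W_\alpha(Y_n)\to W_\alpha(\nu^\sharp)$. Taking $n$ large proves the first claim.

### C.2 The constants

The upper bounds are in Theorem 1. For the lower bounds, use the profile $\bar g$ in (8) with $A=1$, and let $M\to\infty$.

First take $\kappa=0$. By symmetry, $\mathbb P(Y>0)=1/2$. By (6) and integration by parts, $\mathbb EY_+=2\int_0^1\bar g\to2$. Since $\bar g(1/2)=1$, the ratio at $\alpha=1/2$ tends to 2.

Next take $\kappa>e-1$, and put $r=1+1/\kappa$ and $t_0=(e-1)/\kappa$. By (6), the event $F=\{Y>0,\ T\le t_0\}$ satisfies
$$
\mathbb E[Y;F]\to1+(e-1)r,\qquad
\mathbb P(F)\to\int_0^{t_0}\frac{(1+\kappa)t}{1+\kappa t}\,dt=\frac{(e-2)r}{\kappa}=:\alpha.
$$
By concavity of the profile of $Y$, its value at $\alpha$ has limit inferior at least $1+(e-1)r$. On the other hand, $\bar g(\alpha)\le1+(e-2)r$. The ratio of these quantities is at least $e/(e-1)$ because $r\ge1$. Every sufficiently small $\alpha$ arises from some $\kappa$. ∎

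## Appendix D. Proof of Theorem 3

### D.1 Sufficiency

Condition (ii) forces $\beta(0+)=0$. By Fubini's theorem, its left side equals $\int_{(0,1)}u^{-1}d\beta(u)$. Let $\lambda$ be the probability measure that equals $u^{-1}d\beta(u)$ on $(0,1)$ and puts its remaining mass at 1.

Draw $U\sim\lambda$ independently of the Brownian motion, and reveal it at time zero. For each $S$, stop at $\tau_{\nu_S,U}$ if $U<1$ and at time zero otherwise. These stopping times increase with $S$, so Lemma 2 gives a population as in Appendix B.1.

Given $U=u<1$, the variable $\mu_S$ has law $\pi(u,D_u(\nu_S))$, which is dominated by $\nu_S$ by (1). Given $U=1$, it equals $m$. Hence $\mu_S\preceq\nu_S$. Since $W_u(\nu_S)\ge W_\alpha(\nu_S)$ for $u\le\alpha$, we also have
$$
\mathbb P\big(\mu_S\ge W_\alpha(\nu_S)\big)\ge\int_{(0,\alpha]}u\,d\lambda(u)=\beta(\alpha).
$$
This proves (i).

### D.2 Necessity

Fix rationals $0<\alpha_1<\dots<\alpha_k<1$, and put $1/\alpha_{k+1}:=0$. It suffices to show that
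$$
\sum_{j=1}^k\beta(\alpha_j)\Big(\frac1{\alpha_j}-\frac1{\alpha_{j+1}}\Big)\le1.\tag{10}
$$
Condition (ii) then follows by refining the grid and letting $\alpha_1\downarrow0$ and $\alpha_k\uparrow1$.

The idea is to find a loss level at which the worst groups hardly move when the level is raised slightly. We can then collect an excess loss from each size $\alpha_j$ on disjoint events.

**The report.** Fix an integer $R\ge2$. For $1\le r\le R$, let $\delta_r=\alpha_1R^{-2r}$. The intervals $I_r=(\delta_r/R,\,R\delta_r]$ are disjoint. Choose $N$ so that every $\delta_r/\alpha_j$ is a multiple of $1/N$. Let $G$ and $G'$ be the sets of multiples of $1/N$ in $(1,2]$ and $(1,3]$, respectively.

Take the report generated by the following centered laws:

- $\pi(\alpha_j,b)$, for $j\le k$ and $b\in G'$;
- $\rho_{x,r}$, for $x\in G$ and $r\le R$, which has mass $\alpha_1$ at $x+\delta_r/\alpha_1$, mass $\alpha_k-\alpha_1$ at $x$, and its remaining mass at one negative point.

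By construction,
$$
W_{\alpha_j}(\rho_{x,r})=x+\delta_r/\alpha_j,\qquad \int(y-x)_+\,d\rho_{x,r}(y)=\delta_r.\tag{11}
$$

Take a population as in (i). Write $\mathcal F_{j,b}$ and $\mu_{j,b}$ for the $\sigma$-field and conditional risk belonging to $\pi(\alpha_j,b)$. By (2), $\mathcal F_{j,b}$ increases in both $j$ and $b$. Let $\Delta_{j,b}=b-\mu_{j,b}$. The first inequality in (i), with $\alpha\to0$, gives $\Delta_{j,b}\ge0$. The second then gives
$$
\mathbb P(\Delta_{j,b}=0)\ge\beta(\alpha_j).\tag{12}
$$

**Choosing a level and a scale.** Each shift $x\mapsto x+\delta_r/\alpha_j$ maps $G$ injectively into $G'$. Since the $I_r$ are disjoint,
$$
\sum_{r}\sum_{x\in G}\sum_j\mathbb P(\Delta_{j,x+\delta_r/\alpha_j}\in I_r)
\le\sum_j\sum_{b\in G'}\sum_r\mathbb P(\Delta_{j,b}\in I_r)\le2kN.
$$
There are $RN$ pairs $(x,r)$. We can therefore fix one for which, writing $\delta=\delta_r$ and $b_j=x+\delta/\alpha_j$,
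$$
\sum_j\mathbb P(\delta/R<\Delta_{j,b_j}\le R\delta)\le2k/R.\tag{13}
$$
Define
$$
A_j=\{\mu_{j,x}=x\},\qquad A_j^\circ=A_j\setminus\bigcup_{i<j}A_i,\qquad F_j=A_j^\circ\cap\{\Delta_{j,b_j}\le\delta/R\}.
$$
On $A_j$, we have $\mathbb E[\Delta_{j,b_j}\mid\mathcal F_{j,x}]=\delta/\alpha_j$. Markov's inequality gives $\mathbb P(A_j\cap\{\Delta_{j,b_j}>R\delta\})\le1/(R\alpha_1)$. Together with (13), this yields
$$
\sum_j\mathbb P(A_j^\circ\setminus F_j)\le\frac{3k}{R\alpha_1}.\tag{14}
$$

**Adding the excess losses.** Write $\rho=\rho_{x,r}$. The events $F_j$ are disjoint, and $F_j\in\mathcal F_{j,b_j}\subseteq\mathcal F_\rho$ by (1), (2), and (11). Since $\mu_\rho\preceq\rho$,
$$
\begin{aligned}
\delta\ge\mathbb E(\mu_\rho-x)_+
&\ge\sum_j\mathbb E[\ell-x;F_j]\\
&=\sum_j\mathbb E[\mu_{j,b_j}-x;F_j]
\ge\sum_j\Big(\frac\delta{\alpha_j}-\frac\delta R\Big)\mathbb P(F_j).
\end{aligned}
$$
Dividing by $\delta$ and using (14), we obtain
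$$
\sum_j\frac{\mathbb P(A_j^\circ)}{\alpha_j}\le1+\frac1R+\frac{3k}{R\alpha_1^2}.
$$
By summation by parts, the left side equals
$$
\sum_j\mathbb P(A_1\cup\dots\cup A_j)\Big(\frac1{\alpha_j}-\frac1{\alpha_{j+1}}\Big).
$$
By (12), this is at least the left side of (10). Letting $R\to\infty$ completes the proof. ∎

### D.3 Proof of Corollary 2

The curve $\alpha\mapsto W_\alpha$ is continuous and nonincreasing, so $\alpha<\alpha^\star$ if and only if $W_\alpha>\bar\ell$. Hence the first inequality of the corollary holds for all $\bar\ell\ge m$ exactly when $W_\alpha(\mu_S)\le W_\alpha(\nu_S)$ for all $\alpha$. Likewise, the second holds for all $\bar\ell\ge m$ exactly when $W_\alpha(\nu_S)\le W_{\alpha/C}(\mu_S)$ for all $\alpha\in[\underline\alpha,1)$.

Apply Theorem 3 with $\beta(\alpha)=(\alpha/C)\mathbf 1\{\alpha\ge\underline\alpha\}$. The left side of (ii) equals $(1+\log(1/\underline\alpha))/C$. ∎

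## Appendix E. Proof of Theorem 4

We identify a pair of losses with the affine function $u\mapsto\ell_u$. After a common rescaling and centering, all laws and losses have mean zero. Norms and inner products below are those of $L^2$.

**The report.** Let $\gamma=c^2/8$. Build a binary tree of intervals with root $[0,1]$ and depth $L>64/c^4$. The children of $K=[p,q]$ are
$$
I=[p,\ p+\gamma|K|],\qquad J=[q-\gamma|K|,\ q].
$$
Let $\mathcal V$ be the set of midpoints of the intervals at depth $L$. Let $\xi,\xi'$ be independent random signs. For $v\in\mathcal V$ and each interval $K=[p,q]$ of the tree, define
$$
\nu_v=\operatorname{Law}\big(u\mapsto(u-v)\xi\big),\qquad
\nu_K=\operatorname{Law}\big(u\mapsto(u-p)\xi+(u-q)\xi'\big).
$$

If $v=\theta p+(1-\theta)q$ lies in $K$, then $\nu_v\preceq\nu_K$. To see this, use an independent coin to set $\xi''=\xi$ with probability $\theta$ and $\xi''=\xi'$ otherwise. Then
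$$
\mathbb E[(u-p)\xi+(u-q)\xi'\mid\xi'']=(u-v)\xi''\qquad\text{for all }u.
$$

Take the joint report generated by all these laws, and suppose that a population as in the theorem exists. By Lemma 1 and convexity of $y^2$, the norm of each conditional risk lies between $c$ and 1 times its reported norm.

**Bounds at each interval.** Let $\mathcal H_K$ be generated by the $\mathcal F_{\nu_v}$ with $v\in\mathcal V\cap K$, and put $X_K=\mathbb E[\ell_1-\ell_0\mid\mathcal H_K]$. Since $\mathcal H_K\subseteq\mathcal F_{\nu_K}$ by (2),
$$
\|\mathbb E[\ell_p\mid\mathcal H_K]\|\le|K|,\qquad\|\mathbb E[\ell_q\mid\mathcal H_K]\|\le|K|.\tag{15}
$$
As $\ell_q-\ell_p=|K|(\ell_1-\ell_0)$, it follows that $\|X_K\|\le2$.

For $v\in\mathcal V\cap K$, the upper bound in the theorem gives $\mathbb E[\ell_v\mid\mathcal F_{\nu_v}]=0$. The lower bound at any $u\ne v$ then gives $\|\mathbb E[\ell_1-\ell_0\mid\mathcal F_{\nu_v}]\|\ge c$. Hence $\|X_K\|\ge c$.

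**Descending the tree.** Apply (15) to $K$ and to its children $I,J$:
$$
\begin{aligned}
|K|\,\|X_J\|^2&=\langle\ell_q,X_J\rangle-\langle\ell_p,X_I\rangle+\langle\ell_p,X_I-X_J\rangle\\
&\le4\gamma|K|+|K|\,\|X_I-X_J\|.
\end{aligned}
$$
Thus $\|X_I-X_J\|\ge c^2/2$, and some child $K'$ has $\|X_K-X_{K'}\|\ge c^2/4$. Since $X_{K'}=\mathbb E[X_K\mid\mathcal H_{K'}]$,
$$
\|X_{K'}\|^2\le\|X_K\|^2-c^4/16.
$$
Following such children from the root for $L$ steps gives a squared norm of at most $4-Lc^4/16<0$, a contradiction. ∎
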